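\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\TC}{TC}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\bP}{\mathbb P}
\newcommand{\bE}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cO}{\mathcal O}
\newcommand{\cL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\conn}{\leftrightarrow}

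\title{Parallel unmasking of the planar Ising model:\\
Screening and a one-ninth depth exponent at criticality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A masked diffusion decoder fills many positions per round and samples them
independently. The serial depth of a distribution is the least number of rounds
in which such a decoder can reach a given Kullback--Leibler error. We determine
the growth of this quantity for the Ising model on a two-dimensional torus with
$N$ sites, at every temperature. At the critical temperature the depth at error
$\eps$ is $(N/\eps)^{1/9}$, up to a squared logarithm. The upper bound is
attained by a fixed coarse-to-fine schedule. It rests on a screening theorem:
revealing a sublattice of spacing $s$ suppresses critical correlations beyond
distance $s^{8/7}$. The lower bound covers every deterministic rule that adapts
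to the generated values, including confidence-based rules. At all other
temperatures the depth at fixed error is of order $\log N$, while exact
generation always takes order $\sqrt N$ rounds.
\end{abstract}

\section{Introduction}\label{sec:intro}

We count the rounds that a masked diffusion decoder needs to generate the
two-dimensional Ising model. In each round the decoder looks at the spins
produced so far, chooses a batch of further sites, and draws each from its exact
one-site conditional law. The draws within a batch are independent and are never
revised. At the critical temperature the target is a basic model of a discrete
image with correlations on all scales, so distance alone does not make a batch
safe. This leads to the following question.

\begin{quote}
How many rounds does the best unmasking rule need for a critical lattice field,
whose correlations decay only as a small power of the distance?
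\end{quote}

The error of a rule has an exact expression. For a law $\nu$ and a set of sites
$S$, the total correlation is
$\TC_\nu(S)=\sum_{x\in S}H_\nu(\sigma_x)-H_\nu(\sigma_S)$. Run a deterministic
rule $\pi$ along a sample $\sigma$ of the target $\mu$. Let $S_1,\dots,S_T$ be
its batches, and let $\nu_t$ be the law of $\sigma$ given the spins revealed
before round $t$. The output law $q_\pi$ of the decoder then satisfies
\begin{equation}\label{eq:cost}
  \KL(\mu\,\|\,q_\pi)=\bE_\mu\sum_{t=1}^{T}\TC_{\nu_t}(S_t);
\end{equation}
see \citet{benhamu} and \citet[Proposition~5]{wen1}. The latter paper defines
the \emph{serial depth}
\[
  D_\eps(\mu)=\min\{\bE_\mu T:\ \KL(\mu\,\|\,q_\pi)\le\eps\}.
\]

Parallel unmasking is used for both text and images \citep{austin,chang}, and
spreading each batch over the image improves samples in practice
\citep{besnier}. The theory of uniformly random batches is well developed
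\citep{chen,lavenant}. Its guarantees in terms of total correlation or dual
total correlation give no speedup for the Ising model, where both are of order
$N$. Less is known about the best rule for a given target. \citet{wen1} treat
Markov chains and several globally constrained families. \citet{wen2} treat the
leaves of broadcast trees. For binary trees they find the depth below the
reconstruction threshold and prove upper bounds above it, where generated
values reveal the large-scale structure. The critical Ising model has this last
feature as well. We know of no earlier polynomial lower bound for it, and of no
upper bound below the $O(\sqrt N)$ rounds given by nested dissection
\citep{george}.

Let $L$ be a power of two and $N=L^2$. On the torus $(\Z/L\Z)^2$, set
\[
  \mu_\beta(\sigma)\propto\exp\Bigl(\beta\sum_{x\sim y}\sigma_x\sigma_y\Bigr),
  \qquad \sigma_x\in\{-1,1\},
  \qquad \beta_c=\tfrac12\log(1+\sqrt2).
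\]
Table~\ref{tab:objects} lists the main objects in the analysis. Our first
result is a schedule.

\begin{table}[t]
\centering
\caption{Objects used at the critical temperature.}\label{tab:objects}
\begin{tabularx}{\textwidth}{@{}lXX@{}}
\toprule
Object & Definition & Use \\
\midrule
$\cL_s$ & Sublattice of spacing $s$ & Set revealed before a phase of the schedule \\
$\xi$ & $s^{8/7}$ & Distance beyond which $\cL_s$ screens \\
$\theta(A)$ & Transmission of an annulus $A$ & Bounds dependence across $A$ \\
$M$ & Normalized magnetization of a box & Quantity that every rule must resolve \\
$\lambda_\nu(S)$ & Norm of the off-diagonal covariance of a batch & Links progress on $M$ to error \\
\bottomrule
\end{tabularx}
\end{table}

\begin{theorem}[First main result, short form]
For fixed $\eps>0$, a schedule chosen in advance generates $\mu_{\beta_c}$ with
error at most $\eps$ in $O(N^{1/9})$ rounds.
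\end{theorem}

Theorem~\ref{thm:upper} gives the dependence on $\eps$. Our second result shows
that adapting to the generated values cannot improve the exponent.

\begin{theorem}[Second main result, short form]
For fixed $\eps>0$, every deterministic rule that generates $\mu_{\beta_c}$
with error at most $\eps$ uses $\Omega(N^{1/9}/\log^2N)$ rounds on average.
\end{theorem}

The precise version is Theorem~\ref{thm:lower}.

\paragraph{Contributions.}
\begin{enumerate}
\item We prove that a sparse set of spins, sampled from the critical model
itself, screens correlations. This yields error $O(NT^{-9})$ in $T$ rounds.
\item We bound how much one nearly independent batch can reveal about a local
magnetization, whatever was revealed before. This yields a lower bound with the
same exponent.
\item We show that the depth is logarithmic on both sides of $\beta_c$, so it is
polynomial at exactly one temperature.
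\end{enumerate}

Section~\ref{sec:model} collects the tools and states the upper bound.
Section~\ref{sec:interpret} explains the exponent, and
Section~\ref{sec:screen} states the screening theorem. Section~\ref{sec:lower}
contains the lower bound and the phase diagram. Section~\ref{sec:discussion}
discusses earlier techniques and limitations. The longer proofs are in
Appendices~\ref{app:upper}--\ref{app:off}.

\section{Pinned Ising models and the first main theorem}\label{sec:model}

Distances $|x-y|$ are in the supremum norm. We write
$B(z,r)=\{y:|y-z|\le r\}$ and $\partial B(z,r)=\{y:|y-z|=r\}$. For $s$ dividing
$L$, let $\cL_s$ be the set of sites with both coordinates divisible by $s$.
Positive constants $c,C$ may change from line to line and depend at most on
$\beta$. We take $\beta=\beta_c$ unless stated otherwise.

A \emph{pinned model} is an Ising measure on a finite graph conditioned on the
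values of some spins, called pins. The other sites are \emph{free}. A
deterministic rule reaches a given state exactly when $\sigma$ has the recorded
values on the recorded sites. Hence each $\nu_t$ in \eqref{eq:cost} is a pinned
model.

\subsection{Results quoted from the literature}

We use the Markov property, the FKG and Griffiths inequalities, monotonicity in
the pinned values, the Edwards--Sokal coupling, and planar duality; see
\citet{lectures}. A free spin takes each value with probability at least $c$
given all other spins. For increasing $f,g$ and a fixed set $P$, FKG and
monotonicity show that both terms on the right of
\begin{equation}\label{eq:mono}
  \Cov(f,g)=\bE\Cov(f,g\mid\sigma_P)
  +\Cov\bigl(\bE[f\mid\sigma_P],\bE[g\mid\sigma_P]\bigr)
\end{equation}
are nonnegative in every pinned model. In particular,
$\bE\Cov(f,g\mid\sigma_P)$ decreases as $P$ grows. We also need four deeper
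facts.

\begin{enumerate}
\item[(F1)] In a finite ferromagnetic Ising model with arbitrary real external
fields, the covariance of two spins is at most their covariance at zero field
\citep[Corollary~1.3]{dss}.
\item[(F2)] The unique critical measure on $\Z^2$ satisfies
$\bE\sigma_x\sigma_y\ge c(1+|x-y|)^{-1/4}$. For integers $0\le r<R$, merge
$B(0,r)$ into one spin and $\{|y|\ge R\}$ into another. At zero field, their
correlation is at most $C((r+1)/R)^{1/8}$, and at most $1-c$ if $R\ge3r/2$. See
\citet{dhn} and \citet[(2.2)--(2.4)]{dhx}.
\item[(F3)] For each $\alpha\ge1$ there is an increasing homeomorphism
$\psi_\alpha$ of $[0,1]$ with the following property. Take a positively
associated bond percolation that is invariant under the symmetries of $\Z^2$.
If it crosses a $2n\times2\alpha n$ rectangle the short way with probability
$p$, then it crosses it the long way with probability at least $\psi_\alpha(p)$
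\citep[Theorem~1]{kst}.
\item[(F4)] For $\beta<\beta_c$, the mean of $\sigma_0$ under plus boundary
conditions on $\partial B(0,r)$ is at most $Ce^{-cr}$ \citep{abf,lectures}.
\end{enumerate}

\subsection{Total correlation and covariance}

By subadditivity of entropy, $\TC_\nu(S)\ge\sum_j\TC_\nu(S^j)$ for disjoint
subsets $S^j\subset S$. The chain rule gives, for $S'\subset S$,
\begin{equation}\label{eq:tc-cond}
  \bE_\nu\TC_{\nu(\cdot\mid\sigma_{S'})}(S\setminus S')\le\TC_\nu(S).
\end{equation}
Let $\lambda_\nu(S)$ be the operator norm of the matrix
$(\Cov_\nu(\sigma_x,\sigma_y)\mathbf 1_{x\ne y})_{x,y\in S}$.

\begin{lemma}[Two comparisons]\label{lem:tc}
Let $S=\{x_1,\dots,x_n\}$ be a set of free sites in a pinned model $\nu$, at
any $\beta>0$. Then
\begin{align}
  \TC_\nu(S)&\le C\sum_{i<j}\bE_\nu\bigl[
  \Cov(\sigma_{x_i},\sigma_{x_j}\mid\sigma_{x_1},\dots,\sigma_{x_{i-1}})^2\bigr],
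  \label{eq:tc-upper}\\
  \lambda_\nu(S)&\le C\bigl(\sqrt{\TC_\nu(S)}+\TC_\nu(S)\bigr).
  \label{eq:tc-lower}
\end{align}
\end{lemma}

\begin{proof}
By the chain rule, $\TC_\nu(S)=\sum_{i<j}
I(\sigma_{x_i};\sigma_{x_j}\mid\sigma_{x_1},\dots,\sigma_{x_{i-1}})$. The mutual
information of two bits is at most the $\chi^2$-divergence from the product
law, which is their squared correlation coefficient. Free spins have variance
at least $c$, so \eqref{eq:tc-upper} follows.

For a unit vector $w$, let $W=\sum_xw_x(\sigma_x-\bE_\nu\sigma_x)$. Under the
product of the marginals, $W$ is sub-Gaussian by Hoeffding's lemma. Hence
$\log\bE_\otimes e^{t(W^2-\bE_\otimes W^2)}\le Ct^2$ for $|t|\le c$. The
variational formula for relative entropy gives
\[
  t\sum_{x\ne y}w_xw_y\Cov_\nu(\sigma_x,\sigma_y)
  =t(\bE_\nu W^2-\bE_\otimes W^2)\le\TC_\nu(S)+Ct^2 .
\]
Optimizing over $|t|\le c$ proves \eqref{eq:tc-lower}.
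\end{proof}

\subsection{Two replicas and the transmission of an annulus}

We use a version of the disagreement percolation of \citet{ahp}. Let
$\sigma,\sigma'$ be independent samples of a pinned model, and put
$\tau=(\sigma-\sigma')/2$. Give each edge an independent coin with success
probability $1-e^{-4\beta}$. An edge $xy$ is \emph{open} if its coin succeeds
and $\tau_x=\tau_y\ne0$. Call a site \emph{positive} if $\tau_x=1$. Write
$X\conn Y$ if an open path of positive sites joins $X$ to $Y$. Such events are
increasing in $\sigma$, $-\sigma'$ and the coins, so they satisfy FKG.

Given $\sigma+\sigma'$, the field $\tau$ is a zero-field Ising model on
$\{\tau\ne0\}$ with coupling $2\beta$, and the open edges are its
Edwards--Sokal bonds. Therefore
\begin{equation}\label{eq:replica}
  \Cov(\sigma_x,\sigma_y)=2\bE[\tau_x\tau_y]=4\bP(x\conn y).
\end{equation}
If $x\ne y$ are joined by a path of $n$ free sites, that path is positive and
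open with probability at least $e^{-Cn}$. With \eqref{eq:tc-lower}, this gives
at every $\beta>0$
\begin{equation}\label{eq:path}
  \TC_\nu(\{x,y\})\ge e^{-Cn}.
\end{equation}

For integers $0\le r<R$, let $A=A(z;r,R)=\{y:r<|y-z|<R\}$. On the torus we
require $R<L/2$. The \emph{inside} of $A$ is $B(z,r)$, and its \emph{outside}
is $\{|y-z|\ge R\}$. The edges of $A$ are those contained in neither. Let
$Z(a,b)$ be the partition function of these edges, given the pins in $A$, spins
$a$ inside and spins $b$ outside. Define the \emph{transmission}
\[
  \theta(A)=1-\frac{Z(+,-)Z(-,+)}{Z(+,+)Z(-,-)} .
\]
It depends on the pins only through those lying in $A$.

\begin{lemma}[Annuli with arbitrary pins]\label{lem:annulus}
The following hold for every choice of pins, with $\theta=\theta(A)$.
\begin{enumerate}
\item[(a)] $\theta\le C((r+1)/R)^{1/8}$, and $\theta\le1-c$ if $R\ge3r/2$.
\item[(b)] The laws of the inside given any two outside configurations agree
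within a factor $(1-\theta)^{-2}$. The same holds with the roles exchanged.
\item[(c)] If $f$ depends on the inside, then
$\Var\bE[f\mid\text{outside}]\le4\theta^2\Var f$.
\item[(d)] Given both replicas off $A$ and the coins of all other edges, a
positive open path crosses $A$ with probability at most $\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Merge the inside and the outside into spins $U$ and $V$. Delete the pins
and replace them by fields on their neighbors. After adding suitable fields at
$U$ and $V$, the law of $(U,V)$ is proportional to $e^{JUV}$, where
$e^{-4J}=1-\theta$. By (F1) and Griffiths' inequality, $t=\tanh J$ is at most
the correlation in (F2). Now use $\theta=4t/(1+t)^2$.

(b) Put $k(a,b)=Z(a,b)Z(-,-)/(Z(a,-)Z(-,b))$. The ratio $Z(a,b)/Z(-,b)$ is the
mean of an increasing function under the boundary condition $(-,b)$. So $k$ is
increasing in $b$, and likewise in $a$. Hence $1\le k\le(1-\theta)^{-1}$. The
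joint law of the inside and the outside has the form $f(a)g(b)k(a,b)$, which
gives the claim.

(c) By (b), the joint law is at least $(1-\theta)^2$ times the product of its
marginals. The remainder has mass at most $2\theta$ and, once normalized, has
the same marginals. So any function of the inside and any function of the
outside have correlation coefficient at most $2\theta$.

(d) By monotonicity, we may take $\sigma\equiv1$ and $\sigma'\equiv-1$ off $A$.
The configurations then have total weight $Z(+,+)Z(-,-)$. If there is no
crossing, exchange $\sigma$ and $\sigma'$ on the inside and on all open
clusters attached to it. This is a weight-preserving bijection onto the
configurations with boundary conditions $(-,+)$ for $\sigma$ and $(+,-)$ for
$\sigma'$. The probability of no crossing is therefore $1-\theta$.
\end{proof}

Let $f$ and $g$ depend on the spins in $B(z,r)$ and $B(z',r)$. Apply (a), (c)
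and the Markov property to two annuli of outer radius
$\lfloor|z-z'|/3\rfloor$. For any pins, this gives
\begin{equation}\label{eq:two-box}
  |\Cov(f,g)|\le C\Bigl(1+\frac{|z-z'|}{r+1}\Bigr)^{-1/4}\sqrt{\Var f\,\Var g}.
\end{equation}
When $|z-z'|\le6(r+1)$, the bound is just Cauchy--Schwarz. In particular,
\begin{equation}\label{eq:two-point}
  0\le\Cov(\sigma_x,\sigma_y)\le C(1+|x-y|)^{-1/4}.
\end{equation}

\begin{theorem}[First main theorem: a critical schedule]\label{thm:upper}
For every $L$ and every real $u\ge1$, there is a fixed schedule $\pi$ with at
most $Cu$ rounds and
\[
  \KL(\mu_{\beta_c}\,\|\,q_\pi)\le CNu^{-9}.
\]
Consequently $D_\eps(\mu_{\beta_c})\le C(N/\eps)^{1/9}$ for $0<\eps\le N$.
\end{theorem}

Appendix~\ref{app:upper} deduces this from the screening theorem of
Section~\ref{sec:screen}.

\section{Interpretation of the exponent}\label{sec:interpret}

\subsection{A heuristic count}

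The following count is not used in the proofs. A spin has correlation about
$\ell^{-1/8}$ with the magnetization of a surrounding box of side $\ell$. About
$\ell^{1/4}$ spins are therefore needed to resolve that magnetization. With $T$
rounds, a decoder can reveal them one at a time only if $\ell\lesssim T^4$. In
a slightly larger box, about $T$ pairs of them share a round. Each pair loses
$\ell^{-1/2}\approx T^{-2}$, so the box loses $1/T$. There are $N/T^8$ such
boxes, for a total error $N/T^9$.

\subsection{Comparison with random batches}

Split the sites uniformly at random into $T\le N/2$ batches of equal size. Each
edge of a fixed perfect matching lies within one batch with probability at
least $1/(2T)$. By \eqref{eq:path} and superadditivity, the error averaged over
the split is at least $cN/T$. Choosing the positions well thus improves the
error per site from at least $c/T$ to at most $C/T^9$.

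\section{Auxiliary screening theorem and proof roadmap}\label{sec:screen}

The bound \eqref{eq:two-point} holds for all pinned values, but it is not
square-summable. For values drawn from the model, the decay is much faster.

\begin{theorem}[Auxiliary screening theorem]\label{thm:screen}
For every $p\ge1$ there is a constant $C_p$ with the following property. Let
$s$ divide $L$, let $\xi=s^{8/7}$, and let $P\supset\cL_s$ be a fixed set.
Under $\mu_{\beta_c}$, for $|x-y|\ge\xi$,
\[
  \bE\Cov(\sigma_x,\sigma_y\mid\sigma_P)
  \le C_p\,\xi^{-1/4}\Bigl(\frac{\xi}{|x-y|}\Bigr)^{p}.
\]
\end{theorem}

By \eqref{eq:mono}, it suffices to prove this with any convenient subset of
$\cL_s$ in place of $P$. In a wide annulus we choose small groups of sites on
many scales, separated by pin-free corridors. Suppose the annulus still
transmits after all groups are revealed. A Harnack inequality in the corridors
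then shows that each scale carries a definite amount of information about the
outer boundary spin. That spin has variance one, so the transmission must be
small. Multiplying over concentric annuli gives the theorem.

The schedule reveals finer and finer sublattices. In the fine phases it places
the sites of a batch farther apart than the current value of $\xi$, and
\eqref{eq:tc-upper} bounds the error.

\section{The critical lower bound for adaptive rules}\label{sec:lower}

\begin{theorem}[Second main theorem: critical lower bound]\label{thm:lower}
Let $\pi$ be a deterministic rule. Put $\bar T=\bE_{\mu_{\beta_c}}T$ and
$\Psi=\bar T\log^2(2\bar T)$. If $\Psi\le cN^{1/8}$, then
\begin{equation}\label{eq:lower}
  \KL(\mu_{\beta_c}\,\|\,q_\pi)\ge cN\Psi^{-9}.
\end{equation}
Consequently, for $N^{-1/8}\le\eps\le N$,
\[
  D_\eps(\mu_{\beta_c})\ge\frac{c\,(N/\eps)^{1/9}}{\log^2(2N/\eps)} .
\]
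\end{theorem}

Fix a site $o$ and a power of two $\ell$ with $2\le\ell\le L/100$. Let
\[
  M=\ell^{-15/8}\sum_{x\in B(o,\ell)}\sigma_x ,
\]
and let $\cO_\rho$ be the $\sigma$-field of the spins with $|x-o|\ge\rho$. We
measure progress on $M$ conditionally on $\cO_\rho$, so that distant sites make
no contribution. Averaging over $\rho$ controls the sites close to the boundary
that this conditioning creates.

\begin{theorem}[Auxiliary one-round bound]\label{thm:round}
For every pinned model $\nu$ on the torus and every set $S\subset B(o,11\ell)$
of free sites,
\begin{multline*}
  \frac1\ell\sum_{\rho=10\ell+1}^{11\ell}
  \bE_\nu\Bigl[\bigl(\bE_\nu[M\mid\sigma_S,\cO_\rho]
  -\bE_\nu[M\mid\cO_\rho]\bigr)^2\Bigr]\\
  \le C\log\ell\,\Bigl(\ell^{-1/4}\log\ell+\sqrt{\TC_\nu(S)}+\TC_\nu(S)\Bigr).
\end{multline*}
\end{theorem}

The total correlation on the right is not conditioned on $\cO_\rho$, so it is
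the quantity that appears in \eqref{eq:cost}. The proof is in
Appendix~\ref{app:round}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\rho>10\ell$. By Lemma~\ref{lem:annulus}(a,b), the law of the spins in
$B(o,\ell)$ given $\cO_\rho$ is within a constant factor of their law on
$\Z^2$. Since $\Var M=\min_a\bE(M-a)^2$, fact (F2) gives
$\Var(M\mid\cO_\rho)\ge c$.

Let $\cF_t$ record the spins revealed before round $t$. The martingale
$\bE[M\mid\cF_t,\cO_\rho]$ ends at $M$, so its squared increments have total
expectation at least $c$. Spins outside $B(o,11\ell)$ are $\cO_\rho$-measurable
for $\rho\le11\ell$. We may therefore bound the increments by
Theorem~\ref{thm:round}, applied to $\nu_t$ and $S_t\cap B(o,11\ell)$. Put
\[
  K_o=\bE\sum_{t\le T}\TC_{\nu_t}\bigl(S_t\cap B(o,11\ell)\bigr).
\]
Summing over rounds and using Cauchy--Schwarz gives
\begin{equation}\label{eq:budget}
  c\le C\log\ell\,\Bigl(\bar T\ell^{-1/4}\log\ell+\sqrt{\bar TK_o}+K_o\Bigr).
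\end{equation}

Take $\ell$ to be the least power of two with $\ell^{1/4}\ge C_0\Psi$, where
$C_0$ is a large constant. The assumption on $\Psi$ ensures $\ell\le L/100$.
The first term on the right of \eqref{eq:budget} is at most
$C(\log^2C_0)/C_0$, which is less than half of the left side. Hence
$K_o\ge c/(\bar T\log^2\ell)\ge c/\Psi$. The torus contains at least
$cN/\ell^2\ge cN\Psi^{-8}$ disjoint boxes $B(o,11\ell)$. Superadditivity and
\eqref{eq:cost} now prove \eqref{eq:lower}.

Suppose the error is at most $\eps\in[N^{-1/8},N]$. Either \eqref{eq:lower}
applies, or $\Psi>cN^{1/8}\ge c(N/\eps)^{1/9}$. In both cases
$\Psi\ge c(N/\eps)^{1/9}$, which gives the bound on $\bar T$.
\end{proof}

\begin{corollary}[Depth phase diagram]\label{cor:phase}
Fix $\beta\in(0,\infty)$ and $\eps>0$. As $L\to\infty$:
\begin{enumerate}
\item if $\beta=\beta_c$, then $D_\eps(\mu_\beta)=N^{1/9+o(1)}$;
\item if $\beta\ne\beta_c$, then $D_\eps(\mu_\beta)=\Theta(\log N)$;
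\item in all cases, $D_0(\mu_\beta)=\Theta(\sqrt N)$.
\end{enumerate}
\end{corollary}

The first part combines Theorems~\ref{thm:upper} and~\ref{thm:lower}. The other
two are proved in Appendix~\ref{app:off}.

\begin{remark}[Scope of the lower bound]
Replacing exact conditionals by learned ones adds a nonnegative term to
\eqref{eq:cost} \citep{benhamu}. Theorem~\ref{thm:lower} therefore holds for
learned predictors too. For a randomized rule, the same proof bounds the error
averaged over the seed. It does not bound the divergence of the mixture over
seeds, which can be smaller \citep{lijinwei}.
\end{remark}

\section{Discussion}\label{sec:discussion}

The closest result on decoding is that of \citet{wen2}. Their schedules for
trees also proceed from sparse to dense. One term in their upper-bound exponent
is $2x/(1+2x)$, where a leaf has correlation $m^{-x}$ with an ancestor of $m$
leaves. Formally setting $x=1/16$ gives $1/9$. Their analysis uses the unique
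path between two leaves. On the lattice, Theorem~\ref{thm:screen} takes the
place of that analysis, and Theorem~\ref{thm:round} supplies a matching lower
bound. The reconstruction of the critical magnetization from a sparse
sublattice was studied by \citet{galicza}.

The closest result on screening is that of \citet{dhx}. They prove exponential
decay of boundary influence for the critical model in a weak independent
Gaussian field, with the analogous exponent $8/7$. Our pins are infinite fields
whose signs are drawn from the critical model, so their theorem does not apply.
We follow them in combining crossing estimates for disagreements with (F1). The
deduction in Lemma~\ref{lem:annulus}(a) also appears in \citet{borgnia}.
Bounding an influence by a variance budget goes back to \citet{aw} and to the
pinning lemma of \citet{montanari}. Our multiscale placement of pins replaces
the tortuosity estimates used for random fields.

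Away from $\beta_c$, we charge the error to nearby sites in the same batch and
avoid it by logarithmic spacing. This accounting is used by \citet{wen1} for
chains and by \citet{li} for a single Gaussian selection step.

\paragraph{Limitations.}
A squared logarithm separates the two critical bounds. The constants in
Theorem~\ref{thm:screen} are large, so the results describe scaling and do not
recommend step counts at practical image sizes. The upper bounds are proved on
dyadic tori. The lower bounds concern decoders that choose a batch before
drawing its values and never revise a spin. They do not restrict samplers that
use remasking, rejection or latent variables.

\section{Conclusion}

The serial depth of the planar Ising model is logarithmic at every noncritical
temperature and is $N^{1/9+o(1)}$ at the critical one. Revealed spins screen
long-range correlations well before they separate the lattice, which explains
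the gain over $\sqrt N$. Each nearly independent batch resolves only a small
part of a local magnetization, which prevents any further polynomial gain.

\appendix

\section{Proofs for the first main theorem}\label{app:upper}

We prove a Harnack inequality, use it to make one annulus nearly opaque, and
then deduce Theorems~\ref{thm:screen} and~\ref{thm:upper}.

\subsection{A Harnack inequality for covariances}

\begin{lemma}[Arms and circuits]\label{lem:rsw}
For two replicas of the critical measure on $\Z^2$ and every $n\ge1$, we have
$\bP(0\conn\partial B(0,n))\ge cn^{-1/8}$. With probability at least $c$, the
set $B(0,2n)\setminus B(0,n)$ contains a positive open circuit around $B(0,n)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:annulus}(a,d), the event $x\conn y$ is approximated by local
events uniformly in the volume. So \eqref{eq:replica} holds on $\Z^2$. For
$y=(6n,0)$, fact (F2) gives $\bP(0\conn y)\ge cn^{-1/4}$.

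This event forces crossings of $A(0;0,n)$, $A(0;n,2n)$ and $A(y;0,n)$. Applying
Lemma~\ref{lem:annulus}(a,d) to the third annulus proves the first claim.
Applying it to the first and third shows that the second is crossed with
probability at least $c$. Such a crossing traverses one of four $n\times4n$
rectangles the short way. The positive open edges form an invariant, positively
associated percolation. By (F3) and the usual gluing with FKG, rectangles of
any fixed aspect ratio are crossed the long way with probability bounded below.
Four such crossings form the circuit.
\end{proof}

\begin{lemma}[Harnack inequality]\label{lem:harnack}
Suppose the graph of a pinned model contains a lattice box $B(z,8b)$ without
pins, where $b\ge1$ is an integer. Let $v$ be a site outside this box. For all
$x\in B(z,b)$,
\begin{equation}\label{eq:harnack}
  c\,b^{-1/8}\,\bP(v\conn B(z,2b))\le\Cov(\sigma_v,\sigma_x)
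  \le C\,b^{-1/8}\,\bP(v\conn B(z,2b)).
\end{equation}
In particular, $\Cov(\sigma_v,\sigma_x)$ varies by at most a constant factor
over $B(z,b)$.
\end{lemma}

\begin{proof}
If $v\conn x$, then $v\conn B(z,2b)$ and $A(x;0,b)$ is crossed. The first event
does not depend on the sites or edges of this annulus. The upper bound follows
from \eqref{eq:replica} and Lemma~\ref{lem:annulus}(a,d).

Let $E$ be the event that $x\conn\partial B(z,4b)$ and that
$B(z,4b)\setminus B(z,2b)$ contains a positive open circuit around $B(z,2b)$.
On $\Z^2$, Lemma~\ref{lem:rsw} and FKG give $\bP(E)\ge cb^{-1/8}$. Apply
Lemma~\ref{lem:annulus}(a,b) to $A(z;4b,8b)$ in each replica to transfer this
bound to the pinned model. Together, $E$ and $v\conn B(z,2b)$ imply
$v\conn x$. FKG now gives the lower bound.
\end{proof}

\subsection{Screening in one annulus}

\begin{proposition}\label{prop:opaque}
For every $\eta>0$ there is $\kappa\ge1$ with the following property. Let
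$r\ge\kappa s^{8/7}$ be a power of two, and let $A=A(x;r,8r)$. There is a set
$P_A\subset\cL_s\cap A$ such that, for every boundary condition off $A$,
\[
  \bE\,\theta(A)\le\eta .
\]
Here the pins are $\sigma_{P_A}$, and $\sigma$ is drawn from the Ising measure
in $A$ with that boundary condition.
\end{proposition}

\begin{proof}
Translate so that $x=0$; the set $\cL_s$ is translated accordingly. Fix an
integer $n$, and put $\delta=1/(100n)$ and $\kappa=2^n/\delta$. The constants
below do not depend on $n$.

\emph{Step 1: the pins.}
For $1\le k\le n$, let $a_k=2^{-k}r$, so that $\delta a_k\ge s^{8/7}$. The
\emph{radii of level $k$} are the $2^{k-1}$ odd multiples of $a_k$ in
$(3r,4r)$. Call such a radius \emph{admissible} if, for every $j<k$, it is at
distance at least $4\delta a_j$ from all radii of level $j$. One radius of
level $j$ excludes at most $8\delta a_j/a_k$ radii of level $k$. So level $j$
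excludes at most a fraction $8\delta$ of them, and at least half are
admissible.

Let $\rho$ be an admissible radius of level $k$, and write $a=a_k$. Its
\emph{centers} are the points $z\in a\Z^2$ with $|z|=\rho$. There are at most
$32\cdot2^k$ of them. Each center carries a \emph{probe}
$P_z=\cL_s\cap B(z,\delta a)$. Let $P_A$ be the union of all probes. It lies in
$\{2r\le|y|\le5r\}$.

We reveal the probes one at a time, in order of increasing level, finishing
each radius before starting the next. When radius $\rho$ is started, the band
\begin{equation}\label{eq:band}
  \{y:\ \rho-a/2\le|y|\le\rho+a/2\}
\end{equation}
contains no pins. Indeed, an earlier radius of level $j\le k$ is at some
distance $d\ge\max\{a,4\delta a_j\}$ from $\rho$. Its probes extend at most
$d/4$ from it.

\emph{Step 2: each radius carries information.}
Merge the inside and the outside of $A$ into two unpinned spins $U$ and $V$,
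and work with the zero-field model on this graph. Put
\[
  \gamma=\bE\Cov(U,V\mid\sigma_{P_A}).
\]
Fix $\rho$ as above. Let $\cF_z$ record the probes revealed before $P_z$, and
let $\cF'$ record those revealed when radius $\rho$ is finished. Put $b=a/128$,
an integer because $a\ge100$ is a power of two. Let $Y$ be the set of points of
$b\Z^2$ on the contour $\{|y|=\rho+a/4\}$.

Every path from $U$ to $V$ meets some $B(y,2b)$ with $y\in Y$. The boxes
$B(y,8b)$ contain no pins at time $\cF'$. By \eqref{eq:mono},
\eqref{eq:replica}, a union bound and \eqref{eq:harnack},
\begin{equation}\label{eq:contour}
  \gamma\le\bE\Cov(U,V\mid\cF')
  \le Ca^{1/8}\sum_{y\in Y}\bE\Cov(V,\sigma_y\mid\cF').
\end{equation}
Assign to each $y\in Y$ a nearest center $z$ of radius $\rho$. Each center is
used at most $C$ times. By \eqref{eq:mono}, replacing $\cF'$ by $\cF_z$ can
only increase the term of $y$.

Let $x'\in P_z$. Travel from $y$ along the contour to a point at distance $a/4$
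from $z$, then straight to $z$, and then to $x'$. This route has length at most
$Ca$. Its $8b$-neighborhood lies in the band \eqref{eq:band} and avoids the
other probes of radius $\rho$. It therefore contains no pins at time $\cF_z$. A
bounded number of applications of Lemma~\ref{lem:harnack} gives
\[
  \Cov(V,\sigma_y\mid\cF_z)\le C\Cov(V,\sigma_{x'}\mid\cF_z).
\]
Let $W_z$ be the average of the spins in $P_z$. Then \eqref{eq:contour} yields
\[
  \gamma\le Ca^{1/8}\sum_z\bE\Cov(V,W_z\mid\cF_z),
\]
where the sum is over the centers of radius $\rho$.

The probe is a grid of spacing $s$ with at least $c(\delta a/s)^2$ points. By
\eqref{eq:two-point} and $\delta a\ge s^{8/7}$,
\[
  \Var(W_z\mid\cF_z)\le C\Bigl(\frac{s}{\delta a}\Bigr)^2+C(\delta a)^{-1/4}
  \le C(\delta a)^{-1/4}.
\]
Put $\Delta_z=\bE[V\mid\cF_z,\sigma_{P_z}]-\bE[V\mid\cF_z]$, so that
$\Cov(V,W_z\mid\cF_z)=\Cov(\Delta_z,W_z\mid\cF_z)$. Two applications of
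Cauchy--Schwarz give
\begin{equation}\label{eq:ring}
  \sum_z\bE\Delta_z^2\ge c\,2^{-k}\delta^{1/4}\gamma^2 .
\end{equation}

\emph{Step 3: the variance budget.}
The $\Delta_z$ of all probes are the increments of one martingale, so their
second moments sum to at most $\Var V=1$. Sum \eqref{eq:ring} over the
admissible radii of all $n$ levels. This gives $cn\delta^{1/4}\gamma^2\le1$,
and hence $\gamma\le Cn^{-3/8}$.

\emph{Step 4: arbitrary boundary conditions.}
Apply Lemma~\ref{lem:annulus}(a,b) to $A(0;r,2r)$ and $A(0;5r,8r)$. It shows
that the laws of $\sigma_{P_A}$ under any two boundary conditions off $A$ agree
within a constant factor. In the merged model, $(U,V)$ equals each of $(+,+)$
and $(-,-)$ with probability at least $1/4$. The posterior probabilities
$p_{++}$ and $p_{--}$ given $\sigma_{P_A}$ are therefore at least $c$. Finally,
\[
  \Cov(U,V\mid\sigma_{P_A})=4(p_{++}p_{--}-p_{+-}p_{-+})
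  =4p_{++}p_{--}\,\theta(A).
\]
Thus $\bE\theta(A)\le C\gamma\le Cn^{-3/8}$, first in the merged model and then
under every boundary condition. Take $n$ large.
\end{proof}

\subsection{Proof of the screening theorem}

\begin{proof}[Proof of Theorem~\ref{thm:screen}]
Take $\kappa$ from Proposition~\ref{prop:opaque} with $\eta=8^{-p}$. Put
$d=|x-y|$. Let $r_0$ be the least power of two with $r_0\ge\kappa\xi$, and let
$r_j=8^jr_0$. If $d<3r_0$, the claim follows from \eqref{eq:two-point}.
Otherwise let $J$ be maximal with $r_J\le d/3$, and put $A_j=A(x;r_j,r_{j+1})$
for $0\le j<J$.

By \eqref{eq:mono}, we may replace $P$ by its subset $P'=\bigcup_jP_{A_j}$. A
path from $x$ to $y$ crosses $A(x;0,r_0)$, $A(y;0,r_0)$ and every $A_j$. These
annuli share no sites or edges. By \eqref{eq:replica} and
Lemma~\ref{lem:annulus}(a,d),
\[
  \Cov(\sigma_x,\sigma_y\mid\sigma_{P'})\le C\xi^{-1/4}\prod_{j<J}\theta(A_j).
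\]
Given the spins off $\bigcup_jA_j$, the factors are independent, and each has
mean at most $8^{-p}$. The expectation is thus at most
$C\xi^{-1/4}8^{-pJ}\le C_p\xi^{-1/4}(\xi/d)^p$.
\end{proof}

\subsection{Deduction of the first main theorem from screening}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $s_0$ be the least power of two with $s_0^2\ge u^9$, or $L$ if that is
smaller. Reveal $\cL_{s_0}$ in the first round. This costs at most
$(|\cL_{s_0}|-1)\log2\le Nu^{-9}$.

Then run one phase for each $s=s_0,s_0/2,\dots,2$. Put $\xi=s^{8/7}$ and
$m=s^{2/7}$. Let $q\ge1$ be the least power of two with
\[
  q^2\ge u\min\{m/u,\,u/m\}^{1/2},
\]
and let $w=\min\{qs,L\}$. Reveal $\cL_{s/2}\setminus\cL_s$, one coset of
$\cL_w$ per round. The phase takes at most $3q^2$ rounds. There are at most
$C\log(2u)$ phases, and their values of $m$ form a geometric sequence. So the
schedule has at most $Cu$ rounds.

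If $w=L$, the batches are single sites and cost nothing. Suppose $w=qs$. Every
conditioning set in \eqref{eq:tc-upper} is fixed and contains $\cL_s$. By
\eqref{eq:two-point} and Theorem~\ref{thm:screen} with $p=40$, a pair at
distance $d$ contributes at most
\[
  C\xi^{-1/2}\min\{(\xi/d)^{1/2},(\xi/d)^{40}\}.
\]
The phase reveals $3N/s^2$ sites. Each has at most $8j$ sites of its own batch
at distance $jw$, for $j\ge1$. Summing over $j$, the phase costs at most
\[
  \frac{CN}{s^2}\,\xi^{-1/2}\min\{(\xi/w)^2,(\xi/w)^{40}\}
  =CNm^{-9}\min\{m/q^2,(m/q^2)^{20}\}.
\]
For $m\ge u$, the first entry of the minimum gives $CNu^{-9}(u/m)^{15/2}$. For
$m\le u$, the second gives $CNu^{-9}(m/u)$. Both bounds sum over the phases to
$CNu^{-9}$. Taking $u=(CN/\eps)^{1/9}$ gives the bound on $D_\eps$.
\end{proof}

\section{Proof of the auxiliary one-round bound}\label{app:round}

Take $o=0$. Fix $\nu$ and $S$ as in Theorem~\ref{thm:round}, and write
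$\lambda=\lambda_\nu(S)$. For $10\ell<\rho\le11\ell$, let $\Cov_\rho$ and
$\Var_\rho$ refer to $\nu(\cdot\mid\cO_\rho)$, which is again a pinned model.
We first bound linear statistics of the batch, and then pass to the whole
batch.

We use one elementary fact repeatedly. If a family $(h_x)$ has covariance
matrix of norm at most $\Lambda$, then
\begin{equation}\label{eq:bessel}
  \sum_x\Cov(f,h_x)^2\le\Lambda\Var f\qquad\text{for every }f.
\end{equation}

\subsection{Smoothed spins}

For a power of two $d\le\ell$, partition the torus into dyadic squares $Q$ of
side $d$, and choose a site $z_Q$ in each. Let $\cG_Q$ be the $\sigma$-field of
the spins at distance at least $2d$ from $z_Q$. For $x\in Q$, define
\[
  h_x^1=\sigma_x,\qquad h_x^d=\bE_\nu[\sigma_x\mid\cG_Q]\quad(d\ge2).
\]
By the Markov property, $h_x^d$ depends only on the spins in $B(z_Q,2d)$. If
$Q'$ is the parent of $Q$, then $\cG_{Q'}\subset\cG_Q$ and
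$h_x^{2d}=\bE_\nu[h_x^d\mid\cG_{Q'}]$.

\begin{lemma}[One square]\label{lem:square}
Suppose $d=1$ or $B(z_Q,4d)\subset B(0,\rho)$. Under $\nu(\cdot\mid\cO_\rho)$,
the covariance matrix of $(h_x^d)_{x\in S\cap Q}$ has norm at most
$C(d^{-1/4}+\lambda)$.
\end{lemma}

\begin{proof}
The case $d=1$ is trivial. For $d\ge2$, consider first the covariance matrix
under $\nu$. Its diagonal entries are at most $Cd^{-1/4}$, by
Lemma~\ref{lem:annulus}(a,c) for $A(x;0,d)$. By \eqref{eq:mono}, its
off-diagonal entries lie between $0$ and $\Cov_\nu(\sigma_x,\sigma_y)$. The
norm of a nonnegative matrix is monotone in its entries, so the bound holds
under $\nu$.

Now apply Lemma~\ref{lem:annulus}(a,b) to $A(z_Q;2d,4d)$. Conditioning on
$\cO_\rho$ multiplies the law of the spins in $B(z_Q,2d)$ by at most $C$. It
therefore multiplies the variance of any linear combination of the $h_x^d$ by
at most $C$.
\end{proof}

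\subsection{The linear bound}

\begin{proposition}\label{prop:linear}
We have
\[
  \frac1\ell\sum_{\rho=10\ell+1}^{11\ell}\bE_\nu\sum_{x\in S}
  \Cov_\rho(M,\sigma_x)^2\le C(\ell^{-1/4}\log\ell+\lambda).
\]
\end{proposition}

\begin{proof}
Sites with $|x|\ge\rho$ contribute nothing. By \eqref{eq:two-point},
$\Var M\le C$ in every pinned model.

\emph{Sites with $|x|\le4\ell$.}
Every square of side at most $\ell$ that contains such a site satisfies the
hypothesis of Lemma~\ref{lem:square}, and $\cO_\rho\subset\cG_Q$. Write
\[
  \sigma_x=h_x^\ell+\sum_{d<\ell}(h_x^d-h_x^{2d}),
\]
with $d$ running over powers of two. For $x\in Q$ with parent $Q'$,
\[
  \Cov_\rho(M,h_x^d-h_x^{2d})=\Cov_\rho\bigl(M-\bE_\nu[M\mid\cG_{Q'}],\,h_x^d\bigr).
\]
Given $\cG_{Q'}$, the free spins lie in a box of radius $4d$. So
\eqref{eq:two-point} gives
$\Var_\rho(M-\bE_\nu[M\mid\cG_{Q'}])\le C(d/\ell)^{15/4}$. Apply
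\eqref{eq:bessel} in each of the $C(\ell/d)^2$ relevant squares:
\[
  \sum_{x\in S,\,|x|\le4\ell}\Cov_\rho(M,h_x^d-h_x^{2d})^2
  \le C\Bigl(\frac d\ell\Bigr)^{7/4}(d^{-1/4}+\lambda)
  \le C\Bigl(\frac d\ell\Bigr)^{3/2}(\ell^{-1/4}+\lambda).
\]
The terms $h_x^\ell$ involve a bounded number of squares and contribute at most
$C(\ell^{-1/4}+\lambda)$. By the triangle inequality for the Euclidean norm,
\begin{equation}\label{eq:bulk}
  \sum_{x\in S,\,|x|\le4\ell}\Cov_\rho(M,\sigma_x)^2\le C(\ell^{-1/4}+\lambda).
\end{equation}

\emph{Sites with $4\ell<|x|<\rho$.}
Assign to $x$ the least power of two $d\ge1$ with $\rho-|x|<16d$. Then
$d\le\ell/2$, and $\rho-|x|\ge8d$ if $d\ge2$. Let $S^{(d)}$ be the set of sites
of $S$ assigned to $d$.

For $d\ge2$ and $x\in S^{(d)}\cap Q$, the box $B(z_Q,4d)\subset B(x,5d)$ lies
in $B(0,\rho)$ and misses $B(0,\ell)$. So Lemma~\ref{lem:square} applies, and
$M$ is $\cG_Q$-measurable. For every $d\ge1$, the variable $h_x^d$ is
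$\cO_{\rho-20d}$-measurable. Hence
\begin{equation}\label{eq:layer}
  \Cov_\rho(M,\sigma_x)=\Cov_\rho(M,h_x^d)
  =\Cov_\rho\bigl(\bE_\nu[M\mid\cO_{\rho-20d}],\,h_x^d\bigr).
\end{equation}

The squares of side $d$ that meet $S^{(d)}$ lie along $\partial B(0,\rho)$.
There are at most $C\ell/d$ of them, and at most $Cj$ lie within distance $jd$
of any given one, for $j\ge1$. Thus, for each such square $Q$,
\[
  \sum_{\tilde Q}\bigl(1+|z_Q-z_{\tilde Q}|/d\bigr)^{-1/4}\le C(\ell/d)^{3/4}.
\]
For a vector $w$, put $H_Q=\sum_{x\in S^{(d)}\cap Q}w_xh_x^d$. By
\eqref{eq:two-box} and Lemma~\ref{lem:square},
\[
  \Var_\rho\sum_QH_Q\le C\Bigl(\frac\ell d\Bigr)^{3/4}\sum_Q\Var_\rho H_Q
  \le C\Bigl(\frac\ell d\Bigr)^{3/4}(d^{-1/4}+\lambda)\|w\|_2^2 .
\]
Let $v(\rho)=\Var_\nu\bE_\nu[M\mid\cO_\rho]$. By \eqref{eq:bessel} and
\eqref{eq:layer},
\[
  \bE_\nu\sum_{x\in S^{(d)}}\Cov_\rho(M,\sigma_x)^2
  \le C\Bigl(\frac\ell d\Bigr)^{3/4}(d^{-1/4}+\lambda)
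  \bigl(v(\rho-20d)-v(\rho)\bigr).
\]
The function $v$ is nonincreasing with values in $[0,C]$. So the last factor
has average at most $Cd/\ell$ over $\rho$. Scale $d$ therefore contributes at
most $C(\ell^{-1/4}+(d/\ell)^{1/4}\lambda)$ on average. Sum over $d$ and add
\eqref{eq:bulk}.
\end{proof}

\subsection{From linear statistics to the whole batch}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
List $S$ in a uniformly random order $x_1,\dots,x_n$. Let $\nu^i$ be $\nu$
conditioned on the first $i$ spins, and let $S^i=\{x_{i+1},\dots,x_n\}$.
Revealing a free spin $\sigma_x$ changes the conditional mean of $M$ by an
increment with second moment
\[
  \Cov(M,\sigma_x)^2/\Var\sigma_x\le C\Cov(M,\sigma_x)^2 .
\]
An $\cO_\rho$-measurable spin gives no increment. The increments are
orthogonal, and $x_{i+1}$ is uniform in $S^i$. The left side of the theorem is
therefore at most
\[
  \sum_{i=0}^{n-1}\frac C{n-i}\,\bE\Bigl[\frac1\ell\sum_\rho\bE_{\nu^i}
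  \sum_{x\in S^i}\Cov_{\nu^i}(M,\sigma_x\mid\cO_\rho)^2\Bigr].
\]
By Proposition~\ref{prop:linear}, the bracket is at most
$C(\ell^{-1/4}\log\ell+\lambda_{\nu^i}(S^i))$. By \eqref{eq:tc-lower},
\eqref{eq:tc-cond} and Jensen's inequality,
\[
  \bE\lambda_{\nu^i}(S^i)\le C\bigl(\sqrt{\TC_\nu(S)}+\TC_\nu(S)\bigr).
\]
Since $n\le C\ell^2$, the harmonic sum is at most $C\log\ell$.
\end{proof}

\section{Noncritical temperatures and exact generation}\label{app:off}

This appendix proves parts 2 and 3 of Corollary~\ref{cor:phase}. Here $\beta>0$
is arbitrary and $L$ is large.

\subsection{Lower bounds}

We use the classical row-and-column argument for elimination orders on a grid.
Fix an $n\times n$ square and a trajectory with $T<n$. Let $t$ be the first
round after which every row and every column of the square contains a revealed
site. Before round $t$ some line is untouched; say it is a row.

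In each column, choose a site closest to this row among those revealed by the
end of round $t$. Two of these $n$ sites are revealed in the same round
$t'\le t$. Their columns and the row join them by a path of at most $3n$ sites,
all free before round $t'$. By \eqref{eq:path}, the square contributes at least
$e^{-Cn}$ to the cost of the trajectory. Summing over disjoint squares gives
\[
  \KL(\mu_\beta\,\|\,q_\pi)\ge\bP(T<n)\,\lfloor L/n\rfloor^2e^{-Cn}.
\]
For $n=\lfloor c\log N\rfloor$, error at most $\eps$ forces $\bP(T<n)\le1/2$.
For $n=L$, zero error forces $T\ge L$.

\subsection{Upper bounds}

For a power of two $w\le L$, let $\Gamma_w$ be the set of sites with at least
one coordinate divisible by $w$. First reveal a set $P_0$ one site at a time,
and omit it from all later batches. Next reveal $\Gamma_w$, one coset of
$\cL_w$ per round. Finally, for $s=w,w/2,\dots,2$, reveal
$\Gamma_{s/2}\setminus\Gamma_s$, one coset of $\cL_s$ per round.

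The last stage is nested dissection. It costs nothing, because $\Gamma_s$
separates the sites of each batch. The schedule takes at most $|P_0|+6w$
rounds. With $w=L$ and $P_0=\emptyset$ it is exact, which proves part 3. In
general, \eqref{eq:tc-upper} and \eqref{eq:mono} bound its error by
\begin{equation}\label{eq:off}
  CN^2\max_{|x-y|\ge w}\bE\Cov(\sigma_x,\sigma_y\mid\sigma_{P_0}).
\end{equation}
Let $k$ be the least power of two above $C_0\log N$, with $C_0$ large, and take
$w=4k$. For $\beta<\beta_c$, take $P_0=\emptyset$. Then (F4) shows that
\eqref{eq:off} tends to zero.

Now let $\beta>\beta_c$, and couple $\sigma$ with its Edwards--Sokal bonds. By
duality and (F4), a dual path joins a given face to distance $j$ with
probability at most $Ce^{-cj}$. This holds whatever the bonds are outside the
corresponding box. Except with probability $CNe^{-ck}$, every $3k\times k$ and
$k\times3k$ rectangle with corners in $\cL_k$ is thus crossed the long way. On
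this event the crossings belong to one cluster $\mathcal C$, which meets every
lattice path of diameter at least $4k$.

Let $P_0$ consist of $k$ sites at mutual distances greater than $20k$. Given
the bonds outside $B(x,8k)$, a site $x\in P_0$ is joined to $\partial B(x,4k)$
with probability at least $c$. Indeed, a blocking dual circuit that meets the
horizontal ray from $x$ at distance $j$ has probability at most $Ce^{-cj}$. The
bounded values of $j$ are handled by opening an initial segment of the ray and
using FKG.

Except with probability $Ce^{-ck}$, at least $ck$ sites of $P_0$ are joined in
this way, and so belong to $\mathcal C$. The others lie in distinct small
clusters and carry independent fair spins. By Hoeffding's inequality, the
majority sign $\zeta$ of $\sigma_{P_0}$ equals the spin of $\mathcal C$, except
with probability $Ce^{-ck}$. Altogether, with probability at least
$1-CNe^{-ck}$, the configuration has no path of spins $-\zeta$ with diameter at
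least $w$.

Take two conditionally independent replicas given $\sigma_{P_0}$. Each has law
$\mu_\beta$, and they share $\zeta$. If $x\conn y$ with $|x-y|\ge w$, one of
them has such a path. By \eqref{eq:replica}, the bound \eqref{eq:off} is at
most $CN^3e^{-ck}$, which tends to zero. The schedule has $O(\log N)$ rounds,
and part 2 follows. \qed

\end{document}
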